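# Bernstein's Inequality with the True Variance Forces Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of independent variables which obeys Bernstein's bound on the moment generating function, with its true variance and under every product distribution, is shown to obey the reverse bound and a Berry–Esseen theorem, both optimal up to logarithms. For L2-regularised classification with a loss that is smooth and decreasing near the origin, a Bernstein inequality for the risk is equivalent to second-order stability, and both hold precisely when the loss has a locally Lipschitz second derivative.

**Keywords:** stability, concentration, Bernstein inequality, normal approximation

## 1. Introduction and Main Results

Our point of departure is the regularised classifier

$$g(\mathbf x)=\arg\min_{w\in H}\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle)+\lambda\|w\|^2. \tag{1}$$

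Here $0<\lambda<1$, the loss $\ell:\mathbb R\to[0,\infty)$ is convex with $\ell(0)=1$, and the $x_i$ are independent with law $\mu$ on the unit ball $\mathbb B$ of a real Hilbert space $H\neq\{0\}$. The risk, the empirical risk and the generalization error are

$$L(\mathbf x)=E_{x\sim\mu}\,\ell(\langle x,g(\mathbf x)\rangle),\qquad \hat L(\mathbf x)=\frac1n\sum_i\ell(\langle x_i,g(\mathbf x)\rangle),\qquad \Delta=L-\hat L .$$

Maurer (2017a) bounds the deviations of $\Delta$ in terms of its true variance. To describe his argument, let $\mathcal X$ be any measurable space and $\mathcal A_n$ the set of bounded measurable functions on $\mathcal X^n$. For $f\in\mathcal A_n$ let $D^k_{y,y'}f$ be the difference of the values of $f$ at $x_k=y$ and at $x_k=y'$, and put

$$B(f)=\max_k\sup_{\mathbf x,y,y'}D^k_{y,y'}f(\mathbf x),\qquad J(f)^2=\sup_{\mathbf x}\sum_{k\ne l}\sup_{y,y',z,z'}\big(D^l_{z,z'}D^k_{y,y'}f(\mathbf x)\big)^2 .$$

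The variance of $f$ is $\sigma^2(f)$. The following is contained in Maurer (2017b), see Propositions 4 and 17 and the proof of Proposition 16 there.

**Theorem 1** *Let $f\in\mathcal A_n$, $b>0$ and $b\ge B(f)/3+J(f)/2$. Under every product probability measure on $\mathcal X^n$*

$$K(s):=\ln E\,e^{s(f-Ef)}\le\frac{s^2\,(\sigma^2(f)+b^2)}{2\,(1-b|s|)}\qquad\text{for }|s|<1/b. \tag{2}$$

By the usual conversion (Boucheron et al. (2013), Section 2.4), (2) implies for $\delta\in(0,1/e)$ that with probability at least $1-2\delta$

$$|f-Ef|\le\sqrt{2\sigma^2(f)\ln(1/\delta)}+3b\ln(1/\delta). \tag{3}$$

For $\ell\in C^3$, Maurer (2017a) shows that $B(\Delta)=O(1/n)$ and that $\Delta$ is *second-order stable*, meaning that everywhere on $\mathbb B^n$

$$|D^l_{z,z'}D^k_{y,y'}\Delta|\le C_2(\ell,\lambda)/n^2\qquad\text{for all }n,\ \mu,\ k\neq l,\ y,y',z,z'. \tag{4}$$

So $\Delta$ satisfies (2) and (3) with $b=O(1/n)$, and he observes that the resulting bound resembles the tail of a normal variable.

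We ask the converse question. *What can be said about a function if only the conclusion (2) is known?* As an upper bound, (2) seems to allow any distribution with tails lighter than normal, such as a uniform or a two-point law. It turns out to allow only the normal law, once $\sigma(f)$ is somewhat larger than $b$.

**Definition 2** *A function $f\in\mathcal A_n$ has Bernstein scale $b>0$ if (2) holds under every product probability measure on $\mathcal X^n$.*

Throughout, $\Lambda=\ln(en)$, $Z$ is standard normal with distribution function $\Phi$, and $C$ is an absolute constant which may change from line to line.

**Theorem 3** *There is an absolute constant $C_0$ with the following property. Let $f\in\mathcal A_n$ have Bernstein scale $b$ and put $\beta=C_0b\Lambda^3$. Fix any product probability measure with $\sigma=\sigma(f)>0$. Then*

*(i) for every real $s$*

$$K(s)\ge \frac{s^2\sigma^2}{2}-\beta|s|^3(\sigma^2+b^2);$$

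*(ii) for $2\le u\le\sigma/(1000\beta)$*

$$\Pr\{f-Ef\ge u\sigma\}\ge\exp\Big(-\frac{u^2}{2}\Big(1+\frac Cu+C\sqrt{\frac{\beta u}{\sigma}}\Big)\Big);$$

*(iii)*

$$\sup_{u\in\mathbb R}\big|\Pr\{f-Ef\le u\sigma\}-\Phi(u)\big|\le\frac{C\,b\,\Lambda^4}{\sigma}.$$

This is the main result. For the algorithm (1) the converse goes further and recovers Maurer's hypothesis itself.

**Theorem 4** *Suppose that $\ell$ is $C^3$ in some neighbourhood of $0$ and that $\ell'(0)<0$. The following are equivalent.*

*(i) $\ell$ is twice differentiable on $\mathbb R$ and $\ell''$ is locally Lipschitz.*

*(ii) For every $\lambda\in(0,1)$, $\Delta$ is second-order stable in the sense of (4).*

*(iii) For every $\lambda\in(0,1)$ there is $\alpha$ such that, for all $n$ and $\mu$, $L$ has Bernstein scale $\alpha/n$.*

*(iv) For every $\lambda\in(0,1)$ there is $\alpha$ such that, for all $n$, $\mu$ and $\delta\in(0,1/e)$, with probability at least $1-2\delta$ in $\mathbf x\sim\mu^n$*

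$$|L-EL|\le\sqrt{2\sigma^2(L)\ln(1/\delta)}+\frac{\alpha\ln(1/\delta)}{n}.$$

These results have some limitations, which we state first.

1. Sums of biased coin flips show that the errors in Theorem 3 (i) and (iii) are optimal apart from the powers of $\Lambda$. We do not know if these powers can be removed.

2. Theorem 3 assumes (2) and not merely the tail bound (3). It also needs (2) under more than one measure, which is unavoidable. Let $f$ be $n^{-1/2}\sum_ix_i$ clipped to $[-1,1]$, with uniform signs $x_i$. For large $n$ we have $\sigma^2\ge1/3$, so $Ef^{2k}\le\sigma^2\le(2k-1)!!\,\sigma^{2k}$. Under this one measure (2) therefore holds for every $b$, although $f$ is far from normal.

3. The tail statements of Theorem 4 concern $L$. We claim no converse for the tails of $\Delta$, because the term which drives the proof is common to $L$ and $\hat L$. The assumption at the origin is met by the hinge, squared hinge, square, logistic and exponential losses.

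On the other hand, Theorem 3 assumes nothing about symmetry, smoothness or second-order differences. In the typical case $b\approx1/n$, $\sigma\approx n^{-1/2}$, it gives normal approximation at the rate $n^{-1/2}\ln^4n$ and, together with (2),

$$\ln\Pr\{f-Ef\ge u\sigma\}\sim-u^2/2\qquad\text{for }1\ll u\ll\sqrt n/\ln^3n .$$

So however an inequality of this kind is proved, its exponent is exact in nearly all of its sub-Gaussian range, for each individual distribution. The theorem also covers functions which are not close to sums of functions of single variables. For instance $n^{-1}\sum_ix_{2i-1}x_{2i}$ on $\{-1,1\}^n$ has Bernstein scale $1/n$, while $J\approx n^{-1/2}$ and its linear part vanishes under the uniform measure.

Theorem 4 answers a question left open in Maurer (2017a), namely whether second-order stability can be obtained without differentiability. It cannot. Both (4) and the Bernstein inequality for the risk fail for the hinge loss, and even for the squared hinge loss.

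To our knowledge no converse like Theorem 3 has been given before. Berry–Esseen bounds for nonlinear statistics (van Zwet (1984), Chatterjee (2008), Privault and Serafin (2020)) require control of a nonlinear remainder or of the fluctuations of a quadratic variation. Martingale results (Freedman (1975), Bolthausen (1982), Grama and Haeusler (2000)) likewise give normal behaviour when the quadratic variation is nearly constant. Here the corresponding property has to be deduced. Other routes use bounds on all cumulants (Saulis and Statulevičius (1991)) or a fixed Hoeffding order (de Jong (1990)). Individual laws satisfying (2) with $b=0$ form a large non-normal class (Bobkov et al. (2024)). In stability theory, the upper bound of Nguyen-Cung and Nguyen (2026) is matched by a specially constructed algorithm (Dewasurendra (2026)), whereas our lower bounds apply to every function in the class.

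The heuristic behind Theorem 3 is this. Inequality (2) forces all conditional third cumulants to be small. A third cumulant measures the covariation of conditional mean and conditional variance (Neuberger (2012), Fukasawa and Matsushita (2020)). Without such covariation $f$ behaves like a normal variable with random variance. Randomness of the variance increases the moment generating function, and (2) leaves no room for an increase.

Section 2 contains the proofs, except for one implication of Theorem 4, which is in Appendix A. Appendix B lists the notation.

## 2. Proofs

Until the proof of Theorem 4, $f$ has Bernstein scale $b$ and $\rho^2=\sigma^2+b^2$. Conditioning a product measure on some coordinates gives a product measure with Dirac factors, so everything proved for all product measures also holds conditionally. We use (2) in the form

$$K(s)\le\tfrac12s^2\rho^2(1+2b|s|)\le s^2\rho^2\qquad\text{for }|s|\le1/(2b). \tag{5}$$

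**Lemma 5** *We have $B(f)\le20b$. Under every product measure $\sigma\le10b\sqrt n$, $\|f-Ef\|_4\le C\rho$ and $|E(f-Ef)^3|\le15\,b\rho^2$.*

**Proof** Suppose $a=D^k_{y,y'}f(\mathbf x)>20b$. Freeze the other coordinates, let $x_k=y$ with probability $e^{-5}$, and let $x_k=y'$ otherwise. At $s=10/a$ we have $K(s)\ge-5+10(1-e^{-5})>4$, while (5) gives $K(s)\le100e^{-5}+1/4<1$. Hence $B(f)\le20b$, and the Efron–Stein inequality gives $\sigma^2\le nB(f)^2/4\le100nb^2$.

From (5) we get $Ee^{|f-Ef|/(2\rho)}\le2e^{1/4}$, which bounds the fourth moment. Let $\kappa=E(f-Ef)^3$. We have $e^t\ge1+t+t^2/2+t^3/6$ on $\mathbb R$ and $e^t\le1+t+t^2$ on $[0,1]$. So for $|s|\le1/(2\rho)$ inequality (5) implies

$$s^3\kappa/6\le s^2b^2/2+b|s|^3\rho^2+s^4\rho^4 .$$

Now take $s=\pm b/(2\rho^2)$. ■

The main step passes from the third cumulant to the covariation

$$\Gamma=\sum_{k=1}^n\operatorname{Cov}\big(E[f|x_k],\operatorname{Var}(f|x_k)\big).$$

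We need two classical results.

- Let $f=\sum_{S\subseteq\{1,\dots,n\}}f_S$ be the orthogonal Hoeffding decomposition and $f^{\le d}=\sum_{|S|\le d}f_S$. There is an absolute constant $c_4\ge1$ such that $\|f^{\le d}\|_4\le c_4^d\|f\|_4$ on every product probability space (Bourgain (1980), see also O'Donnell (2014), Chapter 10). Unequal factors reduce to equal ones by replacing each factor with the whole product.
- By Markov's inequality, a real polynomial $P$ of degree at most $N$ satisfies $|P'(0)|\le2N^2t_*^{-1}\max_{[0,t_*]}|P|$ for every $t_*>0$.

**Proposition 6** *There is an absolute constant $C_*$ such that under every product measure $|\Gamma|\le\gamma\rho^2$, where $\gamma=C_*b\Lambda^2$.*

**Proof** Assume $Ef=0$. For $A\subseteq\{1,\dots,n\}$ let $m_A$, $v_A$ and $\kappa_A$ be the mean, variance and third central moment of $f$ given $x_A=(x_k)_{k\in A}$. Then

$$E\kappa_A=Ef^3-3E[m_Av_A]-Em_A^3=E\big[f^3-3f^2m_A+2m_A^3\big]. \tag{6}$$

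Let $A$ contain each index independently with probability $t$, write $E_t$ for the joint expectation over $A$ and $\mathbf x$, and set $Q(t)=E_t\kappa_A$. Since $Ev_A\le\sigma^2$, the conditional form of Lemma 5 gives

$$|Q(t)|\le15\,b\rho^2\qquad\text{for }0\le t\le1.$$

By the first identity in (6),

$$Q'(0)=\sum_k\big(E\kappa_{\{k\}}-\kappa_\emptyset\big)=-3\Gamma-\sum_kEm_{\{k\}}^3 .$$

The last sum has modulus at most $20b\sum_kEm_{\{k\}}^2\le20b\sigma^2$. It remains to bound $Q'(0)$, for which we approximate $Q$ by a polynomial of low degree.

Put $d=\lceil\Lambda\rceil$ and

$$\tilde m_A=E[f^{\le d}|x_A]=\sum_{S\subseteq A,\,|S|\le d}f_S,\qquad P(t)=E_t\big[f^3-3f^2\tilde m_A+2\tilde m_A^3\big].$$

A fixed set $S$ lies in $A$ with probability $t^{|S|}$, so expanding the cube shows that $P$ has degree at most $3d$. Since $\tilde m_A=m_A$ for $|A|\le1$, we have $P'(0)=Q'(0)$. With norms taken under $E_t$,

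$$\|m_A-\tilde m_A\|_2^2=\sum_{|S|>d}t^{|S|}\|f_S\|_2^2\le t^d\sigma^2,\qquad\|m_A\|_4\le\|f\|_4,\qquad\|\tilde m_A\|_4\le c_4^d\|f\|_4 .$$

The second identity in (6) and the Cauchy–Schwarz inequality give

$$|Q(t)-P(t)|\le\|m_A-\tilde m_A\|_2\,\big\|3f^2-2(m_A^2+m_A\tilde m_A+\tilde m_A^2)\big\|_2\le9\,(c_4^2\sqrt t)^d\,\sigma\|f\|_4^2 .$$

For $t\le t_*:=e^{-2}c_4^{-4}$ this is at most $Ce^{-d}\sigma\rho^2\le Cb\rho^2$ by Lemma 5. So $|P|\le Cb\rho^2$ on $[0,t_*]$, and Markov's inequality yields $|Q'(0)|\le Cd^2b\rho^2$. ■

We now fix $C_0=100+2C_*$, so that $\beta\ge100b+2\gamma\Lambda$.

Reveal the coordinates in a uniformly random order, independent of $\mathbf x$. Let $E_j$ be the expectation conditional on the first $j$ indices and their values. Let $m_j$ and $v_j$ be the corresponding conditional mean and variance of $f$, and put

$$\xi_j=m_{j+1}-m_j,\qquad\eta_j=v_{j+1}-v_j\qquad(0\le j<n).$$

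Fixing one more argument changes $f$ uniformly by at most $20b$, so it changes the mean and the standard deviation by at most $20b$. With the law of total variance we get

$$E_j\xi_j=0,\qquad E_j\eta_j=-E_j\xi_j^2,\qquad|\xi_j|\le20b,\qquad|\sqrt{v_{j+1}}-\sqrt{v_j}|\le20b. \tag{7}$$

The next index is uniform among the $n-j$ remaining ones. Hence $(n-j)E_j[\xi_j\eta_j]$ is the quantity $\Gamma$ of the conditional measure, and

$$|E_j[\xi_j\eta_j]|\le\frac{\gamma\,(v_j+b^2)}{n-j}. \tag{8}$$

The following submartingale resembles that of Freedman (1975), but it uses the remaining variance in place of the accumulated one.

**Lemma 7** *For $|s|\le1/(2\beta)$ and $0\le j\le n$ define*

$$\theta_j=1-100b|s|-2\gamma|s|\sum_{i=j}^{n-1}\frac1{n-i},\qquad Y_j=\exp\Big(sm_j+\frac{\theta_js^2}{2}(v_j+b^2)\Big).$$

*Then $1/2\le1-\beta|s|\le\theta_j\le1$, and for $j<n$*

$$E_jY_{j+1}\ge Y_j\Big(1+\tfrac1{192}E_j\min\{s^4\eta_j^2,1\}\Big).$$

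**Proof** The bounds on $\theta_j$ hold because $\sum_{i\le n}1/i\le\Lambda$. Write $Y_{j+1}/Y_j=e^{p+q+a}$ with

$$p=s\xi_j,\qquad q=\frac{\theta_{j+1}s^2\eta_j}2,\qquad a=\frac{\gamma|s|^3(v_j+b^2)}{n-j}.$$

Let $\varepsilon=20b|s|\le1/10$. By (7) and (8),

$$|p|\le\varepsilon,\qquad E_jp=0,\qquad E_jq\ge-(1-5\varepsilon)E_jp^2/2,\qquad|E_j[pq]|\le a/2 .$$

Put $z=q+a+(1-\varepsilon)p^2/2$. From $\ln(1+p)\le p-p^2/2+p^3/3$ and $e^z\ge1+z+\frac13\min\{z^2,1\}$ we obtain

$$e^{p+q+a}\ge(1+p)e^z\ge(1+p)(1+z)+\tfrac14\min\{z^2,1\}.$$

The first term satisfies

$$E_j[(1+p)(1+z)]\ge1+\frac a2+\frac{(1-\varepsilon)^2-(1-5\varepsilon)}2E_jp^2\ge1+\frac a2+\varepsilon E_jp^2 .$$

For the second, squaring $\min\{|q|,1\}\le\min\{|z|,1\}+\min\{a,1\}+p^2/2$ gives

$$\min\{q^2,1\}\le3\min\{z^2,1\}+3a+\varepsilon p^2 .$$

Together these show $E_je^{p+q+a}\ge1+\frac1{12}E_j\min\{q^2,1\}$. Finally $|q|\ge s^2|\eta_j|/4$. ■

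The upper bound (2) limits how much this submartingale can grow. This in turn limits the fluctuations of the conditional variance.

**Lemma 8** *Let $r\ge2\beta$. On the event $\{v_j+b^2\le r^2\}$*

$$E_j\sum_{i=j}^{n-1}\min\{\eta_i^2/r^4,1\}\le C\beta/r .$$

**Proof** For $i\ge j$ let $Y_i^\pm$ be $Y_ie^{-sm_j}$ at $s=\pm1/r$. By the conditional form of (5) and $v_n=0$,

$$\ln E_jY_n^\pm\le\Big(1+\frac{2b}r\Big)\frac{v_j+b^2}{2r^2}+\frac{b^2}{2r^2}\le1,\qquad\ln Y_j^\pm\ge\Big(1-\frac\beta r\Big)\frac{v_j+b^2}{2r^2}.$$

So $\ln E_jY_n^\pm-\ln Y_j^\pm\le\beta/r$, and therefore $E_jY_n^\pm-Y_j^\pm\le e\beta/r$. Sum the inequality of Lemma 7 over $i\ge j$ and over both signs, and use $Y_i^++Y_i^-\ge2\cosh((m_i-m_j)/r)\ge2$. ■

**Proof** [of Theorem 3] Assume $Ef=0$.

(i) For $|s|\le1/(2\beta)$, Lemma 7 gives $EY_n\ge Y_0$, so

$$K(s)+s^2b^2/2\ge(1-\beta|s|)\,s^2(\sigma^2+b^2)/2,$$

which implies the claim. For larger $|s|$ the claimed bound is negative, while $K\ge0$.

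(ii) We use Cramér's change of measure. Rescale so that $\sigma=1$, whence $\beta\le1/2000$. By (i) and (5),

$$|K(s)-s^2/2|\le2\beta s^3\qquad\text{for }1\le s\le1/(2\beta).$$

Put $h=(4+1000\beta u^3)^{1/2}\le2u$ and $s=u+h$. Under the measure with density $e^{sf-K(s)}$, Chernoff's bound shows that $|f-s|>h$ has probability at most

$$\sum_\pm e^{K(s\pm h)-K(s)\mp hs-h^2}\le2e^{-h^2/2+4\beta(5u)^3}=2e^{-2}<\tfrac12 .$$

Consequently $\Pr\{f\ge u\}\ge\frac12e^{K(s)-s(s+h)}\ge e^{-u^2/2-Cuh}$, which is (ii).

(iii) We follow the smoothing and self-bounding scheme of Bolthausen (1982), with Lemma 8 replacing his assumption on the quadratic variation. Let

$$G(t)=\Pr\{f\le t\}-\Phi(t/\sigma),\qquad\omega=\sup_t|G(t)|.$$

Let $\epsilon=M\beta$, where the absolute constant $M\ge10$ is chosen at the end. Until then $C$ does not depend on $M$. Fix $t$ and put

$$\Psi(m,u)=\Phi\Big(\frac{t-m}{\sqrt u}\Big),\qquad u_j=v_j+\epsilon^2,\qquad z_j=\frac{t-m_j}{\sqrt{u_j}},\qquad\Psi_j=\Psi(m_j,u_j).$$

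Then $E\Psi_n-\Psi_0=EG(t-\epsilon Z)$.

*One step.* We have $\partial_u\Psi=\frac12\partial_m^2\Psi$ and

$$|\partial_m^k\partial_u^l\Psi|\le Cu^{-k/2-l}e^{-2|t-m|/\sqrt u}\qquad\text{for }1\le k+l\le3.$$

Since $\epsilon\ge1000b$, (7) gives $|\xi_j|\le\sqrt{u_j}/50$ and $|\eta_j|\le u_j/20$. So on the segment from $(m_j,u_j)$ to $(m_{j+1},u_{j+1})$ these derivatives are bounded by $Cu_j^{-k/2-l}e^{-|z_j|}$.

Expand $\Psi$ to second order with third-order remainder and apply $E_j$. By (7) the term in $\xi_j$ vanishes, and the terms in $\eta_j$ and $\xi_j^2$ cancel. What remains is

$$|E_j\Psi_{j+1}-\Psi_j|\le Ce^{-|z_j|}R_j,\qquad R_j=\frac{|E_j[\xi_j\eta_j]|+bE_j\xi_j^2}{u_j^{3/2}}+\frac{E_j\eta_j^2}{u_j^2}.$$

*Summation.* For $r\in\{2\epsilon,4\epsilon,8\epsilon,\dots\}$ and $l\in\{1,2,\dots\}$ the random sets

$$I_{r,l}=\{j<n:\ r/2\le\sqrt{u_j}<r,\ \ l-1\le|z_j|<l\}$$

partition $\{0,\dots,n-1\}$. The event $\{\min I_{r,l}=j\}$ is determined at time $j$, and on it $v_j+b^2\le r^2$. On this event (7) gives $E_j\sum_{i\ge j}\xi_i^2=v_j\le r^2$ and $E_jv_i\le v_j$ for $i\ge j$. Then (8) gives $E_j\sum_{i\ge j}|E_i[\xi_i\eta_i]|\le\gamma\Lambda r^2$. For $i\in I_{r,l}$ we have $\eta_i^2\le r^4$, so Lemma 8 controls the last term of $R_i$. Altogether, on this event,

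$$E_j\sum_{i\in I_{r,l}}R_i\le C\beta/r .$$

On the same event, Chebyshev's inequality shows that $|f-t|\le(l+2)r$ with conditional probability at least $3/4$. Hence

$$\Pr\{I_{r,l}\ne\emptyset\}\le\tfrac43\Pr\{|f-t|\le(l+2)r\}\le Cl\big(\min\{1,r/\sigma\}+\omega\big).$$

Summing over $l$ with the weights $e^{1-l}$, and then over $r$, we get

$$|EG(t-\epsilon Z)|\le C\sum_r\frac\beta r\big(\min\{1,r/\sigma\}+\omega\big)\le C\Big(\frac{\beta\Lambda}\sigma+\frac\omega M\Big). \tag{9}$$

Here we used that at most $\Lambda$ values of $r$ lie below $\sigma\le10b\sqrt n$.

*Removing the smoothing.* For $t'\ge t$ we have $G(t')\ge G(t)-(t'-t)/\sigma$. With $p=\Pr\{|Z|\le2\}>0.95$ it follows, for both signs, that

$$\pm EG(t\pm2\epsilon-\epsilon Z)\ge\pm pG(t)-4\epsilon/\sigma-(1-p)\omega .$$

Taking the supremum over $t$ and the sign, and using (9),

$$0.9\,\omega\le C\beta\Lambda/\sigma+C\omega/M+4M\beta/\sigma .$$

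The choice $M=\max\{10,2C\}$ proves (iii). ■

**Proof** [of Theorem 4] (i) ⇒ (ii). Let $c',c'',c'''$ bound the first three derivatives of $\ell$ on $[-\lambda^{-1/2},\lambda^{-1/2}]$. For $\ell\in C^3$, Proposition 5 of Maurer (2017a) gives (4) with

$$C_2=(32\lambda^{-3}+12c'''\lambda^{-4})\max\{1,c',c''\}^3 .$$

Under (i), mollify $\ell$ and divide by the value at $0$. The resulting losses are smooth, convex and non-negative. They converge locally uniformly to $\ell$, and their constants $c',c'',c'''$ stay bounded. By strong convexity the minimizers converge, so $\Delta$ converges pointwise and (4) passes to the limit.

(ii) ⇒ (iii). If $\mu$ is the Dirac mass at $0$, then $\Delta=1-\hat L$ on $\mathbb B^n$. So $\hat L$, which does not depend on $\mu$, satisfies (4). For arbitrary $\mu$ we get $J(L)=J(\Delta+\hat L)\le2C_2/n$. The strong convexity argument of Bousquet and Elisseeff (2002) gives $B(L)\le c'^2/(\lambda n)$, where $c'$ is now the Lipschitz constant of $\ell$ on $[-\lambda^{-1/2},\lambda^{-1/2}]$. Apply Theorem 1.

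(iii) ⇒ (iv) follows from (3), and (iv) ⇒ (i) is proved in Appendix A. ■

## Appendix A. Differentiability

It is well known that an irregular point of a convex objective can produce a non-normal limit (see e.g. Knight (1998)). To obtain the exact regularity of $\ell$ we use (iv) at exponentially small $\delta$. Assume (iv) and fix $t_0\neq0$. We show that $\ell''$ exists and is Lipschitz near $t_0$. Near $0$ this holds by assumption.

*Three atoms.* Identify a line in $H$ with $\mathbb R$. Choose $t_1\in(0,|t_0|)$ such that $\ell$ is $C^3$ near $t_1$ and $\ell'(t_1)<0$. Choose $w_0>|t_0|$ so large that

$$\lambda:=t_1|\ell'(t_1)|/(4w_0^2)<1,$$

and let $\alpha$ be the constant in (iv) for this $\lambda$. We use distributions $\nu=(\nu_0,\nu_1,\nu_2)$ on the points $a_0=0$, $a_1=t_1/w_0$ and $a_2=t_0/w_0$. Put

$$\phi_i(w)=\ell(a_iw)+\lambda w^2,\qquad\phi_\nu=\sum_i\nu_i\phi_i,$$

and let $g(\nu)$ be the minimizer of $\phi_\nu$. The choice of $\lambda$ gives $\phi_0'(w_0)=-\phi_1'(w_0)=2\lambda w_0$.

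By strong convexity, the inverse $W=(\partial\phi_2)^{-1}$ of the subdifferential is a nondecreasing $(2\lambda)^{-1}$-Lipschitz function on $\mathbb R$. Choose $y_0$ with $W(y_0)=w_0$. It suffices to show that *$W$ has a Lipschitz derivative near $y_0$ and $W'(y_0)>0$*. Indeed $\phi_2'=W^{-1}$ then has a Lipschitz derivative near $w_0$, and $a_2\ne0$.

Near $y_0$ the vector

$$\zeta(y)=\big(\phi_0'(W(y)),\ \phi_1'(W(y)),\ y\big)$$

has Lipschitz, nondecreasing components, and $\nu\cdot\zeta(y)\in\partial\phi_\nu(W(y))$. For $y$ in a small compact interval $I$ around $y_0$ and small $\epsilon>0$, there is a unique distribution $\mu$ with

$$\mu_2=\epsilon,\qquad\mu\cdot\zeta(y)=0,$$

and it satisfies $\mu_0,\mu_1\ge1/4$. Write $\zeta=\zeta(y)$, $w=W(y)=g(\mu)$ and $\tau^2=\sum_i\mu_i\zeta_i^2$. Both $w$ and $\tau$ are bounded away from $0$ and $\infty$. Below, constants in $O(\cdot)$ may depend on everything chosen so far, including $\epsilon$, but not on $y\in I$.

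*Expansion of the risk.* The function $U(z)=(\partial\phi_\mu)^{-1}(z)-w$ is nondecreasing and $(2\lambda)^{-1}$-Lipschitz with $U(0)=0$. For $y'$ in a neighbourhood of $I$,

$$W(y')-w=U(\mu\cdot\zeta(y')). \tag{10}$$

Under $\mu^n$ we have $L=T(\hat\mu)$, where $\hat\mu$ is the empirical distribution and $T(\nu)=\phi_\mu(g(\nu))-\lambda g(\nu)^2$. We claim that

$$T(\nu)-T(\mu)=-2\lambda w\,U(-\nu\cdot\zeta)+O(|\nu-\mu|^2). \tag{11}$$

By boundedness we may assume that $\nu$ is close to $\mu$. Then $y'\mapsto\nu\cdot\zeta(y')$ increases with slope at least $\epsilon/2$ and is $O(|\nu-\mu|)$ at $y$. So it has a root $y'=y+O(|\nu-\mu|)$, and $g(\nu)=W(y')$. Moreover

$$\mu\cdot\zeta(y')=(\mu-\nu)\cdot\zeta(y')=-\nu\cdot\zeta+O(|\nu-\mu|^2).$$

By (10), $g(\nu)-w=U(-\nu\cdot\zeta)+O(|\nu-\mu|^2)$. By convexity,

$$0\le\phi_\mu(g(\nu))-\phi_\mu(w)\le\big(\mu\cdot\zeta(y')\big)(g(\nu)-w)=O(|\nu-\mu|^2).$$

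These two facts prove (11).

*Large deviations.* Put $U_n(z)=\sqrt n\,U(z/\sqrt n)$. These functions are equi-Lipschitz and vanish at $0$, so every subsequence has a further subsequence which converges locally uniformly. Take such a subsequence, with limit $F$, and put $d=\sigma(F(\tau Z))/\tau\le(2\lambda)^{-1}$.

The variables $-\sqrt n\,\hat\mu\cdot\zeta$ converge in law to $\tau Z$, and $E|\hat\mu-\mu|^4=O(n^{-2})$. So by (11), along the subsequence,

$$EL\to T(\mu),\qquad\sqrt n\,\sigma(L)\to2\lambda w\tau d .$$

Fix $\nu$ and a number $t$ greater than the Kullback–Leibler divergence $\mathrm{KL}(\nu,\mu)$. Choose possible values $\nu^{(n)}$ of $\hat\mu$ which converge to $\nu$. By the method of types (Cover and Thomas (2006), Chapter 11),

$$\Pr\{\hat\mu=\nu^{(n)}\}\ge(n+1)^{-3}e^{-n\mathrm{KL}(\nu^{(n)},\mu)},$$

which eventually exceeds $2e^{-nt}$. The inequality in (iv) with $\delta=e^{-nt}$ must then hold at $\hat\mu=\nu^{(n)}$. Letting $n\to\infty$ and then $t\downarrow\mathrm{KL}(\nu,\mu)$ gives

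$$|T(\nu)-T(\mu)|\le2\lambda w\tau d\sqrt{2\,\mathrm{KL}(\nu,\mu)}+\alpha\,\mathrm{KL}(\nu,\mu). \tag{12}$$

For small $z$ take $\nu_i=\mu_i(1-z\zeta_i/\tau^2)$. Then $-\nu\cdot\zeta=z$ and $\mathrm{KL}(\nu,\mu)=z^2/(2\tau^2)+O(|z|^3)$. So (11) and (12) give

$$|U(z)|\le d|z|+O(z^2), \tag{13}$$

and this extends to all $z$ because $U$ is Lipschitz.

It follows that $|F(z)|\le d|z|$. But $EF(\tau Z)^2\ge d^2\tau^2$ by the definition of $d$, and $F$ is continuous and nondecreasing. Hence $F(z)=dz$. By (13), the slope $d'$ of any other subsequential limit satisfies $d'\le d$, and by symmetry $d'=d$. So $U_n(\pm1)\to\pm d$ along the full sequence. Since $U$ is monotone, $U'(0)$ exists and equals $d$.

*The derivative of $W$ is Lipschitz.* For $y'\in I\setminus\{y\}$ let

$$p=p(y,y')=\frac{W(y')-W(y)}{y'-y}\in[0,(2\lambda)^{-1}],\qquad z=\mu\cdot\zeta(y').$$

With $c=\mu_0\phi_0''(w)+\mu_1\phi_1''(w)$ we have $z=(cp+\epsilon)(y'-y)+O(|y'-y|^2)$ and $|z|\ge\epsilon|y'-y|$. By (10),

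$$\frac{U(z)}z=\chi(p)+O(|y'-y|),\qquad\text{where }\chi(p)=\frac p{cp+\epsilon}.$$

The derivative of $\chi$ is bounded below on $[0,(2\lambda)^{-1}]$ by a positive constant independent of $y$. Letting $y'\to y$ shows that $W'(y)$ exists and $\chi(W'(y))=d$. Then (13) gives a constant $N$ such that

$$p(y,y')\le W'(y)+N|y'-y|\qquad\text{for all distinct }y,y'\in I. \tag{14}$$

This inequality reverses itself. We have $\partial_{y'}p(y,y')=(W'(y')-p)/(y'-y)$. By (14) with $y$ and $y'$ exchanged, this is at least $-N$ for $y'>y$ and at most $N$ for $y'<y$. The mean value theorem gives $p(y,y')\ge W'(y)-N|y'-y|$. Thus $|p(y,y')-W'(y)|\le N|y'-y|$, and by the symmetry of $p$

$$|W'(y)-W'(y')|\le2N|y-y'| .$$

*The derivative is positive.* Suppose $W'(y_0)=0$. Then at $y=y_0$ we have $d=0$ for every small $\epsilon$. For $\nu=\mu+(-h,h,0)$ with $|h|<1/4$ we have $\mathrm{KL}(\nu,\mu)\le8h^2$, so (12) gives

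$$|T(\nu)-T(\mu)|\le8\alpha h^2 .$$

This bound does not involve $\epsilon$, so by continuity it persists at $\epsilon=0$, where $\mu=(\frac12,\frac12,0)$. There only $\phi_0$ and $\phi_1$ enter, and the implicit function theorem gives, at $h=0$,

$$\frac{dg(\nu)}{dh}=\frac{8\lambda w_0}{\phi_0''(w_0)+\phi_1''(w_0)}>0,\qquad\frac{dT(\nu)}{dh}=-2\lambda w_0\frac{dg(\nu)}{dh}\ne0 .$$

This contradicts the quadratic bound. Hence $W'(y_0)>0$, and Theorem 4 is proved. ■

## Appendix B. Table of notation

| Symbol | Short description | Section |
|---|---|---|
| $g,\ L,\ \hat L,\ \Delta$ | classifier, risk, empirical risk, generalization error | 1 |
| $\mathcal A_n,\ D^k_{y,y'}$ | bounded functions on $\mathcal X^n$, difference operator | 1 |
| $B,\ J$ | first- and second-order difference functionals | 1 |
| $K,\ \sigma^2$ | centered cumulant generating function, variance | 1 |
| $b,\ \Lambda,\ \beta$ | Bernstein scale, $\ln(en)$, $C_0b\Lambda^3$ | 1 |
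| $\rho^2,\ \gamma$ | $\sigma^2+b^2$, $C_*b\Lambda^2$ | 2 |
| $\Gamma$ | covariation of conditional mean and variance | 2 |
| $m_j,\ v_j$ | mean and variance after $j$ revealed coordinates | 2 |
| $\xi_j,\ \eta_j$ | increments of $m_j$ and $v_j$ | 2 |
| $\phi_i,\ \phi_\nu$ | regularised objectives on a line | A |
| $W,\ U$ | inverse of $\partial\phi_2$, centered inverse of $\partial\phi_\mu$ | A |
| $T$ | risk as a function of the empirical distribution | A |
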